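# The Resolution Limit of Hellinger-Separated Gaussian Mixtures: Exact Guarantees and Unavoidable Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

Transcendental regularization (Fokoué, 2026) keeps mixture components apart in Hellinger distance, and uses this separation to obtain identifiability and positive Fisher information. We determine how strong such guarantees can be when the number of components grows.

Consider univariate Gaussian components with standard deviations in $[s,1]$ and pairwise affinities at most $1-\delta$. Put $J(s)=\log(1/s)-1+s$. As $\delta\to0$, the smallest ratio of density distance to Wasserstein distance between mixing measures is
$$\exp\Big\{-\Big(\tfrac{2\pi^2}{3}J(s)+o(1)\Big)\delta^{-2}\Big\}.$$
The least Fisher eigenvalue has twice this exponent, even with equal weights. Uniformly consistent estimation of the mixing measure is possible above the separation $2\pi\sqrt{J(s)/(3\log n)}$ and impossible below it. Separation also limits density approximation: with any number of components, the worst-case error is $\exp\{-\Theta(\delta^{-2})\}$.

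The extremal mixtures are perturbed hexagonal packings of the Gaussian family. A Carleman estimate for the heat equation shows that no other mixtures are worse.

## 1. Introduction

A finite Gaussian mixture is determined by its density (Teicher, 1963), yet very different mixtures can have nearly equal densities. Overlap between components therefore leads to flat likelihoods and slow parameter estimation.

One response is to keep the components apart. The TAMD estimator of Fokoué (2026) does this with logarithmic barriers on the weights and on the pairwise Hellinger distances. Its analysis rests on the separation $\Delta(\theta)$, which is one minus the largest affinity between two components. Positive separation is used to obtain identifiability, a positive curvature constant for the expected log-likelihood, and asymptotic normality. The number of components is also allowed to grow, so as to approximate infinite mixtures. The dependence of these guarantees on the separation is left open.

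We ask how far they can be improved, by any penalty or any other method. For Gaussian mixtures on the line we prove four results.

1. We find the exact exponential constant in the inequality that converts density error into parameter error.
2. We find the exact exponential constant of the least Fisher eigenvalue. Equal weights attain it, so a weight barrier cannot improve it.
3. We locate the separation at which consistent estimation becomes possible, and find the minimax exponent above it.
4. We determine the order of the best approximation exponent for a separated sieve.

**Examples and matching guarantees.** For equal variances, the known cost of separation $\delta$ is exponential in $1/\delta$. Our examples show that any fixed range of variances raises the exponent to order $1/\delta^2$. Our inverse inequality shows that the examples are extremal, including the constant. The proofs use no result of Fokoué (2026).

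Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the theorems, and Section 5 explains the constant. Sections 6 and 7 discuss consequences. All proofs are in the Appendix.

## 2. Related Work

### 2.1 Repulsive penalties and priors

Petralia et al. (2012) studied priors that push components apart. Fúquene et al. (2019) also penalize small weights, and one of their proposals is a product of squared Hellinger distances. We study the separated classes themselves, so our lower bounds do not depend on how separation is enforced.

### 2.2 A fixed number of components

Optimal rates for a fixed number $K$ of components appear in Heinrich and Kahn (2018) and Wu and Yang (2020). Nguyen et al. (2026a,b) determine their dependence on separation. For unequal covariances, the second of these papers proves an inverse inequality with a sharp power $4K-3$ of a heat distance between components. Its constant depends on $K$, so it does not determine the worst case for growing $K$.

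### 2.3 A growing number of components

The closest work concerns a known common variance. On the line, a gap of order $(\log K)^{-1/2}$ between the means is the threshold for polynomial sample size (Moitra and Valiant, 2010; Moitra, 2015). This corresponds to $\delta\asymp1/\log K$. Regev and Vijayaraghavan (2017) and Qiao et al. (2022) treat higher dimensions. The latter authors ask for an extension to general Gaussians, even in one dimension.

On the approximation side, Ma et al. (2024) constrain the number of components rather than their separation. Maz'ya and Schmidt (2007) analyze the saturation error of a single Gaussian lattice.

### 2.4 Analytic tools

Interlaced lattices under a Gaussian envelope appear in the lower bound of Moitra and Valiant (2010). We use many lattices, at different variances. Convex weights for backward uniqueness go back to Lees and Protter (1961). Weights with logarithmic wells at prescribed points were used by Donnelly and Fefferman (1990), and by Berndtsson and Ortega-Cerdà (1995) for interpolation below a critical density. We adapt that idea to the heat operator. We also use a Faddeev-type fundamental solution, familiar from inverse scattering (Ablowitz et al., 1983).

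**Summary.** The sharp separation results above fix either $K$ or the variance. We let both vary, and obtain the leading constant as well as the order.

## 3. Definition of the Separated Classes

### 3.1 Model and notation

Fix $s\in(0,1)$. Let $\phi_v$ be the $N(0,v)$ density. For $\eta=(\mu,v)\in\Theta_s=\mathbb R\times[s^2,1]$, write $f_\eta=\phi_v(\cdot-\mu)$. A mixture $\theta$ has density $p_\theta=\sum_k\pi_kf_{\eta_k}$.

The Hellinger distance is given by $\mathrm H^2(p,p')=1-\int\sqrt{pp'}$. It satisfies $2\mathrm H^2\le\|p-p'\|_1\le2\sqrt2\,\mathrm H$. For two components,
$$\mathrm H^2(\eta,\eta')=1-\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{1/2}\exp\Big\{-\frac{(\mu-\mu')^2}{4(v+v')}\Big\}.\tag{1}$$
The separation is $\Delta(\theta)=\min_{i\ne j}\mathrm H^2(\eta_i,\eta_j)$. A mixture or family of components is *$\delta$-separated* if this minimum is at least $\delta$.

Let $\mathcal M_K(\delta)$ be the $\delta$-separated mixtures with at most $K$ components, all in $\Theta_s$. Let $\mathrm W(\theta,\theta')$ be the 1-Wasserstein distance between the mixing measures, with ground metric $\mathrm H$.

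### 3.2 Curvature, risk and approximation error

Use the coordinates $(\pi_k,\mu_k,v_k)$. For a tangent vector $\dot\theta$ with $\sum_k\dot\pi_k=0$, let $\dot p$ be the corresponding derivative of $p_\theta$. The least Fisher eigenvalue is
$$\kappa(\theta)=\min_{|\dot\theta|=1}\int\dot p^2/p_\theta .$$
Let $\kappa_K(\delta)$ be its infimum over mixtures with exactly $K$ components, weights $1/K$, variances in $(s^2,1)$ and $\Delta(\theta)>\delta$.

The minimax risk from $n$ observations and the approximation error are
$$\mathcal R_n(K,\delta)=\inf_{\hat\theta}\sup_{\theta\in\mathcal M_K(\delta)}\mathbb E_\theta\mathrm W(\hat\theta,\theta),\qquad
\mathcal E(\delta)=\sup_p\ \inf_{K\ge1}\ \inf_{\theta\in\mathcal M_K(\delta)}\mathrm H(p,p_\theta).$$
Here $p$ ranges over all location mixtures of $\phi_1$, finite or infinite.

**Assumption 1.** The number $s$ is fixed, $\delta\to0$, $K\ge\delta^{-5}$ and $\log K=o(\delta^{-2})$.

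## 4. Main theoretical results

Put
$$J(s)=\log(1/s)-1+s,\qquad c_\star=\frac{2\pi^2}{3}J(s).$$

**Theorem 1 (Exact modulus of identifiability).** Under Assumption 1,
$$\inf_{\theta,\theta'\in\mathcal M_K(\delta),\ \mathrm W(\theta,\theta')>0}\frac{\|p_\theta-p_{\theta'}\|_1}{\mathrm W(\theta,\theta')}=\exp\Big\{-\frac{c_\star+o(1)}{\delta^2}\Big\}.$$
The same holds with $\mathrm H(p_\theta,p_{\theta'})$ in the numerator.

**Theorem 2 (Exact curvature under separation).** Under Assumption 1,
$$\kappa_K(\delta)=\exp\Big\{-\frac{2c_\star+o(1)}{\delta^2}\Big\}.$$

**Theorem 3 (Resolution limit).** Let $\delta_n\sqrt{\log n}\to\alpha\in(0,\infty)$ and $(\log n)^3\le K_n\le n^{o(1)}$. Put $\alpha_\star=2\pi\sqrt{J(s)/3}$.

1. If $\alpha<\alpha_\star$, then $\liminf_n\mathcal R_n(K_n,\delta_n)>0$.
2. If $\alpha>\alpha_\star$, then $\mathcal R_n(K_n,\delta_n)=n^{-\frac12(1-\alpha_\star^2/\alpha^2)+o(1)}$.

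**Theorem 4 (Separated sieves).** There is $c(s)>0$ such that, as $\delta\to0$,
$$\exp\Big\{-\frac{\pi^2J(s)/6+o(1)}{\delta^2}\Big\}\le\mathcal E(\delta)\le\exp\Big\{-\frac{c(s)}{\delta^2}\Big\}.$$
The lower bound already holds for targets with two equally weighted components.

## 5. The extremal Gaussian mixtures

This section explains the constant informally and introduces notation used in the proofs.

### 5.1 Packing the components

By (1), uniformly on $\Theta_s$, we have $\mathrm H(\eta,\eta')\asymp\min(1,|\eta-\eta'|)$ and
$$\mathrm H^2(\eta,\eta')=(1+o(1))\Big[\frac{(\mu-\mu')^2}{8v}+\frac{(v-v')^2}{16v^2}\Big]\quad\text{as }|\eta-\eta'|\to0.\tag{2}$$
A hexagonal packing with spacing $\sqrt\delta$ has $2/(\sqrt3\,\delta)$ points per unit area of this metric. In the $(\mu,v)$-plane its density is therefore
$$\tfrac12Dv^{-3/2},\qquad D=\frac1{2\sqrt6\,\delta}.$$
Per unit length, it has $Dq_\star(v)$ components of variance above $v$, where
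$$q_\star(v)=\max(v,s^2)^{-1/2}-1,\qquad \frac12\int_0^1q_\star^2=J(s).\tag{3}$$

### 5.2 Cancelling frequencies

Regard a component as a point source of heat released at height $v$ and observed at height zero. The weight and position of a periodic row of sources can be tuned to cancel one complex Fourier coefficient. At high frequency the required displacement is much smaller than the separation.

Two packed mixtures can thus cancel all frequencies below $\omega(v)=4\pi Dq_\star(v)$ by the time the heat reaches height $v$. What remains decays at rate $\omega(v)^2/2$. The total decay exponent is $\frac12\int_0^1\omega^2=c_\star/\delta^2$.

## 6. Discussion: What Separation Can Deliver

### 6.1 Consequences for barrier methods

No argument that uses only separation, a variance range and lower bounds on the weights can improve the curvature constant of Theorem 2. The same restriction applies to bounds on the asymptotic covariance $I^{-1}$.

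Theorem 4 limits how much separation a barrier may enforce. Suppose an estimator returns $\delta_n$-separated mixtures with components in $\Theta_s$. Suppose also that its Hellinger risk is $O(n^{-r})$ for some $r>0$, uniformly over two-component mixtures. Then
$$\limsup_n\ \delta_n\sqrt{\log n}\le\pi\sqrt{J(s)/(6r)}.$$

### 6.2 Limitations and future directions

The results are worst-case and asymptotic, and we do not quantify the $o(1)$ terms. The examples for Theorem 3 contain small weights, unlike those for Theorem 2. The estimator in Theorem 3 is not claimed to be computationally efficient. The exact constant in Theorem 4 remains open, as do the multivariate exponents.

## 7. Conclusion

Hellinger separation makes Gaussian mixtures quantitatively identifiable even when the number of components grows. With unequal variances the cost is exponential in $\delta^{-2}$, and the constant is set by the densest packing of the plane. This determines the separation below which no estimator is uniformly consistent.

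## Appendix A. Technical Proofs

Write $h=\sqrt\delta$, always taken sufficiently small. Constants may depend on $s$ and on fixed auxiliary choices, but never on $h$, $K$ or the mixtures. The constant in $O(\gamma)$ depends only on $s$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put
$$\mathcal L=\partial_t+\tfrac12\partial_x^2,\qquad \mathcal L^*=-\partial_t+\tfrac12\partial_x^2 .$$
We write $\boldsymbol\delta_\eta$ for a point mass and $\mathrm i$ for the imaginary unit.

### A.1 Preliminary Lemmas

**Lemma 5 (Packing).** Consider a square with sides parallel to the axes, at height $t\asymp1$, of side $r$ with $h\ll r\ll1$. It contains at most $(1+o(1))\frac12Dt^{-3/2}r^2$ points of a $\delta$-separated subset of $\Theta_s$.

*Proof.* We use the circle-packing theorem of Thue and Fejes Tóth (Fejes Tóth, 1953). A rectangle with sides $a,b\to\infty$ contains at most $(2/\sqrt3+o(1))ab$ points at mutual distances at least one, and the hexagonal lattice attains this. Apply it in the metric (2), frozen at $v=t$. ∎

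**Lemma 6 (Weighted inequality).** Let $\Phi$ be smooth on $\mathbb R\times[-1,2]$ and independent of $x$ for large $|x|$. Let $u$ be real and smooth, rapidly decreasing in $x$ with its derivatives, and zero near $t=-1$ and $t=2$. Then
$$\iint Qe^{2\Phi}u^2\le\iint e^{2\Phi}(\mathcal Lu)^2,$$
where
$$Q=\Phi_{tt}-2\Phi_t\Phi_{xx}-2\Phi_x\Phi_{xt}+2\Phi_x^2\Phi_{xx}+\tfrac14\Phi_{xxxx}-\Phi_{xx}^2 .$$

*Proof.* Put $f=e^\Phi u$ and $V=\frac12\Phi_x^2-\Phi_t$. Then $e^\Phi\mathcal Lu=\mathcal Sf+\mathcal Af$, where
$$\mathcal Sf=\tfrac12f_{xx}+Vf,\qquad \mathcal Af=f_t-\Phi_xf_x-\tfrac12\Phi_{xx}f.$$
Integration by parts gives
$$2\iint\mathcal Sf\,\mathcal Af=\iint\Phi_{xx}f_x^2+\iint\big(\Phi_xV_x-V_t-\tfrac14\Phi_{xxxx}\big)f^2,$$
$$\iint\Phi_{xx}f_x^2=\iint\big(\tfrac12\Phi_{xxxx}+2V\Phi_{xx}\big)f^2-2\iint\Phi_{xx}f\,\mathcal Sf.$$
Expand $(\mathcal Sf+\mathcal Af)^2$ and drop $(\mathcal Af)^2$. Finally use $(\mathcal Sf)^2-2\Phi_{xx}f\,\mathcal Sf\ge-\Phi_{xx}^2f^2$. ∎

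**Lemma 7 (Fundamental solution at a given frequency).** Let $\omega>0$ and $z=(x,\omega t)$. There is a real distribution $G_\omega$ with $\mathcal LG_\omega=-\boldsymbol\delta_0$ such that, for $|z|\ge1/\omega$,
$$G_\omega=\operatorname{Re}\big(e^{-\mathrm i\omega x+\omega^2t/2}\,\mathcal G_\omega(z)\big),\qquad |\partial_z^k\mathcal G_\omega|\le C|z|^{-1-k}\quad(k\le2).$$
The constant $C$ is absolute.

*Proof.* By the scaling $G_\omega(x,t)=\omega G_1(\omega x,\omega^2t)$, we may take $\omega=1$. Set $G_1=e^{t/2}F$, where
$$\hat F(\xi,\tau)=\big(\tfrac12(\xi^2-1)-\mathrm i\tau\big)^{-1}.$$
This function is locally integrable, $F$ is real, and $\mathcal LG_1=-\boldsymbol\delta_0$.

The only singularities of $\hat F$ are at $(\pm1,0)$. At small distance $r$ from either, its derivatives of order $k$ are $O(r^{-1-k})$. Cut out these points with symmetric smooth bumps. The two local pieces together contribute $\operatorname{Re}(e^{-\mathrm ix}\mathcal G^0)$ to $F$. By integration by parts, the dyadic part $r\asymp2^{-l}$ contributes at most
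$$C\,2^{-l(1+k)}(1+2^{-l}|z|)^{-4}$$
to $|\partial^k\mathcal G^0|$. Summing over $l$ gives $C|z|^{-1-k}$.

The rest of $\hat F$ is smooth, with derivatives of order $k$ bounded by $C_k(1+\xi^2+|\tau|)^{-1-k/2}$. Its inverse transform $F^1$ is real, and on $|z|\ge1$ it decreases rapidly with all derivatives. Take $\mathcal G_1=\mathcal G^0+e^{\mathrm ix}F^1$. ∎

**Lemma 8 (Cancellation).** Let $m\in\{1,2\}$. Let $b_0>\dots>b_N\ge1$ have gaps $d_j=b_j-b_{j+1}\ge G$, where $1/N$ and $N^4e^{-G}$ are sufficiently small. Prescribe real numbers $x_j$ and signs $\varsigma_j$, with $\varsigma_0=1=-\varsigma_1$.

Then there are weights $w_j>0$, phases $\vartheta_j$ and polynomials $P_j$ with the following properties.

1. We have $w_0=1$, $w_1=1+O(N^{-2})$, $\sum_{j\ge2}w_j=O(e^{-G})$ and $|\vartheta_j-x_j|\le C/(j+1)$.
2. If $m=1$, then $P_j=1$. If $m=2$, then $P_j(k)=k^2+\mathrm ia_jk+a_j'$, with real $a_j,a_j'=O(N^2)$.
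3. The sums $T_k=\sum_j\varsigma_jw_jP_j(k)e^{-b_jk^2-\mathrm ik\vartheta_j}$ satisfy
$$\sum_{k\in\mathbb Z}|T_k|\le\exp\Big\{CN-m^2\sum_{j<N}j^2d_j-m^2(N-1)^2b_N\Big\}.$$

*Proof.* Introduce unknowns $y_k$ for $0\le k\le m(N-1)$, with $|y_k|\le N^{-2}$. The unknown $y_0$ is real and the others are complex. If $m=2$, put
$$P_j(k)=k^2-(2j-1)^2+\operatorname{Re}y_{2j-1}+\frac{\mathrm ik}{2j-1}\operatorname{Im}y_{2j-1},$$
omitting the last two terms for $j=0$ and $j=N$. Thus $P_j(2j-1)=y_{2j-1}$ for $0<j<N$.

Let $T_{k,j}$ be the $j$th term of $T_k$. Set $w_0=1$, $\vartheta_0=x_0$ and $\vartheta_1=x_1$. Define the remaining weights and phases recursively by
$$T_{mj,j+1}/T_{mj,j}=-e^{y_{mj}},\qquad0\le j<N.\tag{4}$$
For $j=0$ both sides are negative reals, and (4) determines $w_1$. For $j\ge1$, it determines $w_{j+1}$, and determines $\vartheta_{j+1}$ modulo $2\pi/(mj)$. At $y=0$ choose the phase nearest to $x_{j+1}$, and extend it continuously in $y$.

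The numbers $|P_j(mj)|$ and $|P_{j+1}(mj)|$ are comparable and at least $1/2$. As $y$ varies, each phase increment therefore moves by $O(N^{-2})$, and each phase by $O(1/N)$. Moreover,
$$w_{j+1}/w_j\asymp e^{-m^2j^2d_j}.$$
This proves properties 1 and 2 for every $y$.

The numbers $t_{k,j}=w_je^{-b_jk^2}$ satisfy
$$t_{k,j+1}/t_{k,j}\asymp e^{(k^2-m^2j^2)d_j}.$$
For $k=mj$, the entries $t_{k,l}$ with $l\ne j,j+1$ thus sum to $O(e^{-G})t_{k,j}$. For $m=2$ and $k=2j-1$, the same is true of the entries with $l\ne j$. In these two cases the equation $T_k=0$ takes the respective forms
$$y_k=\log(1+R_k(y)),\qquad y_k=R_k(y).$$
Here $R_k$ is continuous, $|R_k|\le CN^2e^{-G}$, and $R_0$ is real. Brouwer's theorem gives a simultaneous solution.

Since $T_{-k}=\overline{T_k}$, we now have $T_k=0$ for $|k|\le m(N-1)$. For larger $|k|$ the entry $t_{k,N}$ dominates, so $|T_k|\le Ck^2w_Ne^{-b_Nk^2}$. Summing proves property 3. ∎

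### A.2 The Inverse Inequality

**Proposition 9.** Fix $\varepsilon>0$. Let $(\eta_j)_{j\in I_1}$ and $(\eta_j)_{j\in I_2}$ be finite families in $\Theta_s$, with disjoint index sets. Suppose the second is $\delta$-separated. Suppose also that one of the following holds:

- the first family consists of two points at Hellinger distance $h/2$, in which case put $\nu=1$;
- the first family is $\delta$-separated, in which case put $\nu=2$.

Let $g=\sum_jc_jf_{\eta_j}$ with real coefficients, and put
$$M=\exp\Big\{\frac{\nu^2\pi^2}{6\delta^2}\big(J(s)+2\varepsilon\big)\Big\}.$$
If $\delta\le\delta_0(s,\varepsilon)$, the indices split into singletons and pairs as follows. Each singleton $\{i\}$ satisfies $|c_i|\le M\|g\|_1$. Each pair consists of some $i\in I_1$ and $j\in I_2$ with $\mathrm H(\eta_i,\eta_j)<h/8$, and
$$|c_i+c_j|+|c_j|\,\mathrm H(\eta_i,\eta_j)\le M\|g\|_1 .$$

*Proof.* **Step 1: Coordinates and counting.** Choose $\gamma\in(0,\frac14)$ and a smooth function $q$ on $[-1,2]$ such that $q>0$, $q'<0$, and
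$$-q'(t)\ge\tfrac12e^{4\gamma}t^{-3/2}\ \text{ near }[s^2,1],\qquad \frac12\int_{-2\gamma}^1q^2\le J(s)+\varepsilon.\tag{5}$$
This is possible by (3), taking $\gamma$ small and $q$ uniformly close to $q_\star$ on $[-1,1]$. Put
$$\omega(t)=2\pi\nu Dq(t),\qquad\omega_j=\omega(v_j),\qquad z_j(x,t)=\big(x-\mu_j,\ \omega_j(t-v_j)\big).$$
Then $\omega\asymp|\omega'|\asymp h^{-2}$. Up to constant factors, $|z_j|$ is the distance from $\eta_j$ in the single norm $|(x,h^{-2}t)|$.

Set
$$r_0=h^{1.7},\quad R=h^{-1.1},\quad\langle z\rangle=(|z|^2+r_0^2)^{1/2},\quad N_k(x,t)=\sum_{j:\,|z_j|\le R}\langle z_j\rangle^{-k}.$$
Points of one family are at Euclidean distance at least a constant times $h$. Hence, at any $(x,t)$, at most two indices have $|z_j|\le ch$, and at most $C(1+r/h)(1+rh)$ have $|z_j|\le r$. Dyadic summation gives
$$N_0\le CR^2,\qquad\sum_{ch<|z_j|\le R}|z_j|^{-1}\le CR,\qquad N_1\le C/r_0.\tag{6}$$

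**Step 2: A weight with a well at each component.** Let $\beta=\gamma/(2\log(1/h))$. Define a radial function $\psi\le0$ on $\mathbb R^2$, vanishing for $r\ge R$, by
$$\psi'(r)=e^{2\gamma}\,r\langle r\rangle^{\beta-2}\chi(r/R).$$
For $r\le R$ we have $e^{-\gamma}\le\langle r\rangle^\beta\le e^\gamma$. Thus $\psi$ is smooth, $|\psi|\le C\log(1/h)$, and $|\partial^k\psi|\le C\langle z\rangle^{-k}$ for $1\le k\le4$. Also
$$\psi(b)-\psi(a)\ge(1+\gamma)\log(b/a)-1\qquad(r_0\le a\le b\le R/2).\tag{7}$$
Let $\mathsf k(z)=-\chi'(|z|)/|z|$, which is nonnegative with integral $2\pi$. The Laplacian $\nabla^2\psi=(r\psi')'/r$ satisfies
$$\nabla^2\psi\ge\beta\chi(|z|/R)\langle z\rangle^{-2}-e^{3\gamma}R^{-2}\mathsf k(z/R).\tag{8}$$

Take
$$\Phi=\frac12\int_t^1\omega^2+\Psi,\qquad\Psi=\sum_j\psi(z_j).$$
The function $Q$ of Lemma 6 equals $-\omega\omega'+\Psi_{tt}+\omega^2\Psi_{xx}$, plus terms bounded by
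$$C\big(\omega N_1N_2+N_1^2N_2+N_4+N_2^2\big)\le C\big(\omega/r_0+r_0^{-2}\big)N_2\le Ch^{0.3}\omega^2N_2 .$$
Where $|z_j|\le R$, we have $|t-v_j|\le Ch^{0.9}$ and $\omega_j/\omega(t)=1+O(h^{0.9})$. Therefore
$$\frac Q{\omega^2}=-\frac{q'}q+\sum_j(\nabla^2\psi)(z_j)+O(h^{0.3})N_2.\tag{9}$$

If $N_0(x,t)=0$, this is positive. Otherwise $t$ is within $o(1)$ of $[s^2,1]$. In that case, tile the $(\mu,v)$-plane by squares of side $h^{0.95}$. As $\eta_j$ ranges over a square that contributes to (9), $z_j/R$ varies by $O(h^{0.05})$. Lemma 5 and a Riemann sum give
$$\sum_jR^{-2}\mathsf k(z_j/R)\le(1+o(1))\,\frac{2\pi}{\omega(t)}\cdot\frac{\nu D}2t^{-3/2}=(1+o(1))\frac{t^{-3/2}}{2q(t)}.$$
When $\nu=1$, the two points of the first family contribute only $O(R^{-2})$.

By (6), the first terms in (8) sum to at least $\beta N_2-C\beta$. Now use (5), the margin $e^{4\gamma}>e^{3\gamma}$, and $h^{0.3}\ll\beta\ll1$. We obtain, everywhere,
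$$Q\ge c\,\beta h^{-4}N_2.\tag{10}$$

**Step 3: Groups.** Pair $i\in I_1$ with $j\in I_2$ if $|z_i(\eta_j)|\le h^{1.4}$. By separation, each index is in at most one pair, and paired points are at Hellinger distance $o(h)$. All other indices are singletons.

For a group $\Gamma$, let $i$ be its only member if it is a singleton, and its member in $I_1$ if it is a pair. Write $z=z_i$, and set
$$(a,b)=(h^{1.6},h^{1.5})\ \text{ for a singleton},\qquad(a,b)=(h^{1.3},h^{1.2})\ \text{ for a pair}.$$
In the norm of Step 1, two singletons are at distance at least $ch^{1.4}$. A pair is at distance at least $ch$ from every other index. Thus the discs $\{|z|\le b\}$ are disjoint, and on each disc $|z_j|\ge b$ for all $j\notin\Gamma$.

By (6), $\sum_{j\notin\Gamma}\psi(z_j)$ oscillates by at most $Cb(1/b+R)=O(1)$ on the disc. Define
$$E=e^{\mathrm i\omega_i(x-\mu_i)-\omega_i^2(t-v_i)/2},\qquad Z=\mathrm i(x-\mu_i)-\omega_i(t-v_i).$$
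Then $|Z|=|z|$ and $\mathcal L^*E=\mathcal L^*(ZE)=0$.

On the disc, $\frac12\int_t^1\omega^2=\frac12\int_{v_i}^1\omega^2+\log|E|+O(b^2)$. Hence there are numbers $B_a,B_b$ such that
$$e^\Phi\asymp B_r|E|\quad\text{on }\{r/2\le|z|\le r\},\qquad r\in\{a,b\}.$$
By (7) and (6),
$$B_a\le C(a/b)^{(1+\gamma)|\Gamma|}B_b,\qquad B_b\ge e^{-CR^2\log(1/h)}=e^{-o(\delta^{-2})}.\tag{11}$$
Finally put
$$m_l=\sum_{j\in\Gamma}c_j(Z^lE)(\eta_j)\quad(l=0,1),\qquad Y_\Gamma=\frac{B_b}h\Big(\frac{|m_0|}b+\frac{|m_1|}{b^2}\Big).$$
For a singleton, $m_0=c_i$ and $m_1=0$.

**Step 4: Smoothing the sources.** The function
$$u_0(x,t)=\sum_jc_j\phi_{v_j-t}(x-\mu_j)\mathbf 1_{t<v_j}$$
satisfies $\mathcal Lu_0=-\sum_jc_j\boldsymbol\delta_{\eta_j}$. It equals $g*\phi_{-t}$ for $t<0$.

For each group let $G_\Gamma=\sum_{j\in\Gamma}c_jG_{\omega_i}(\cdot-\eta_j)$ and $\chi_r=\chi(|z|/r)$. Then
$$\mathcal L(\chi_aG_\Gamma)=-\sum_{j\in\Gamma}c_j\boldsymbol\delta_{\eta_j}+\rho_\Gamma,\qquad\rho_\Gamma=(\mathcal L\chi_a)G_\Gamma+\partial_x\chi_a\,\partial_xG_\Gamma.\tag{12}$$
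The function $\rho_\Gamma$ is supported in $\{a/2\le|z|\le a\}$. There, Lemma 7 gives $G_\Gamma=\operatorname{Re}(\mathcal H/E)$, where
$$\mathcal H=\sum_{j\in\Gamma}c_jE(\eta_j)\,\mathcal G_{\omega_i}\big(z-z(\eta_j)\big).$$
Subtract $m_0\mathcal G_{\omega_i}(z)$ and apply the mean value theorem to the remaining difference, if any. This gives
$$|\mathcal H|+a|\partial_z\mathcal H|\le C\big(|m_0|/a+|m_1|/a^2\big).$$
Since $1/a\le\omega_i$, it follows that $|E\rho_\Gamma|\le Ch^{-2}a^{-1}(|m_0|/a+|m_1|/a^2)$. The support has area $O(a^2h^2)$. Using (11), and $m_1=0$ for singletons, we get
$$\|e^\Phi\rho_\Gamma\|_2\le\frac{CB_a}h\Big(\frac{|m_0|}a+\frac{|m_1|}{a^2}\Big)\le Ch^{\gamma/10}Y_\Gamma.\tag{13}$$

Let $\zeta(t)$ be smooth, equal to $0$ for $t\le-2\gamma$ and to $1$ for $t\ge-\gamma$. Put $u=\zeta u_0-\sum_\Gamma\chi_aG_\Gamma$. Then
$$\mathcal Lu=\zeta'u_0-\sum_\Gamma\rho_\Gamma .$$
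The terms on the right are smooth and have disjoint supports. By hypoellipticity of the heat operator, $u$ is smooth, so Lemma 6 applies to it.

**Step 5: Absorption.** Test (12) against $Z^lE$, and then integrate by parts:
$$m_l=\iint\rho_\Gamma Z^lE=-\iint\chi_bZ^lE\,\mathcal Lu=-\iint u\,\mathcal L^*(\chi_bZ^lE).$$
The function $\mathcal L^*(\chi_bZ^lE)$ is supported in $\{b/2\le|z|\le b\}$ and bounded by $Ch^{-2}b^{l-1}|E|$. Cauchy–Schwarz gives
$$Y_\Gamma^2\le Ch^{-4}b^{-2}\iint_{|z|\le b}e^{2\Phi}u^2 .$$
On this disc $N_2\ge cb^{-2}$. Sum over the groups and apply (10), Lemma 6 and (13):
$$\beta\sum_\Gamma Y_\Gamma^2\le C\|e^\Phi\zeta'u_0\|_2^2+Ch^{\gamma/5}\sum_\Gamma Y_\Gamma^2 .$$
The last term can be absorbed on the left, because $h^{\gamma/5}\ll\beta$. Young's inequality gives
$$\|e^\Phi\zeta'u_0\|_2\le C\exp\Big\{\frac12\int_{-2\gamma}^1\omega^2\Big\}\|g\|_1 .$$
Since $(2\pi\nu D)^2=\nu^2\pi^2/(6\delta^2)$, equations (5) and (11) now give, for every group,
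$$|m_0|+|m_1|\le\exp\Big\{\frac{\nu^2\pi^2}{6\delta^2}\big(J(s)+\varepsilon+o(1)\big)\Big\}\|g\|_1.$$
This proves the claim for singletons.

For a pair, evaluate $E$ and $Z$ at $\eta_j$. Since $\omega_i|Z|\le1/h$, we have $|E|^{-1}\le e^{1/h}$ and $|E-1|\le\omega_i|Z|e^{1/h}$. Hence
$$|c_j||Z|\le e^{1/h}|m_1|,\qquad|c_i+c_j|\le|m_0|+\omega_ie^{2/h}|m_1|.$$
Finally $\mathrm H(\eta_i,\eta_j)\le C|Z|$, and all the extra factors are $e^{o(\delta^{-2})}$. ∎

### A.3 The Extremal Examples

**Proposition 10.** For every $\varepsilon>0$ there is $c>0$ such that the following hold under Assumption 1, for small $\delta$.

(a) For every $\tau\in(0,1]$ there are $\theta_\pm\in\mathcal M_K(\delta)$ with
$$\mathrm W(\theta_+,\theta_-)\ge c\tau,\qquad\mathrm H(p_{\theta_+},p_{\theta_-})\le\tau e^{-(c_\star-\varepsilon)/\delta^2}+e^{-c\delta^{-5/2}}.$$

(b) We have $\kappa_K(\delta)\le e^{-2(c_\star-\varepsilon)/\delta^2}$.

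*Proof.* **Step 1: A periodic packing.** Fix a small $\gamma>0$. Put $\Lambda=h^{3/4}$ and $\Omega=2\pi/\Lambda$. We build a set with period $\Lambda$ in the variable $\mu$.

Place one point per period at height $1$, and one at each height $1-\gamma-5hl$ for $0\le l\le h^{-1/2}$. Call these the *upper points*.

Next stack squares of side $\Lambda$ between heights $s^2+\gamma$ and $1-2\gamma$. In each square, freeze the metric (2) and place a hexagonal lattice with horizontal rows and spacing $(1+2\gamma)h$. Delete the points within Euclidean distance $5h$ of the boundary of the square, and repeat periodically.

By (2), all Hellinger distances are at least $(1+\gamma)h$. This remains true if the rows of upper points are translated horizontally by arbitrary amounts. The occupied heights are at least $ch$ apart, and each carries $O(h^{-1/4})$ points per period. Uniformly in $v\in[0,1]$, the number of points per period above height $v$ is
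$$\Lambda D\big(q_\star(v)+O(\gamma)+o(1)\big).$$

**Step 2: Cancellation.** List the points of one period by decreasing height, giving the upper points alternating signs that start with $+1$.

- For (a), take $m=1$ and list every remaining point twice, once with each sign.
- For (b), take $m=2$ and list every remaining point once, with sign $+1$.

Lower the listed points of each height by successive multiples of $h^{1.4}$. Each moves by $O(h^{1.15})=o(h)$. We obtain heights $1=v_0>\dots>v_N$ with gaps at least $h^{1.4}$, where $N\asymp h^{-5/4}$.

Apply Lemma 8 with $b_j=\Omega^2v_j/2$, $G=h^{-0.1}$, and $x_j$ equal to $\Omega$ times the mean of the $j$th point. Replace that mean by $\vartheta_j/\Omega$. Every point other than an upper point has $j\ge h^{-1/2}$, so it moves by $O(\Lambda/j)=o(h)$.

By Poisson summation, the $j$th row defines
$$C_j(x)=\Lambda\sum_{l\in\mathbb Z}\phi_{v_j}(x-\vartheta_j/\Omega-l\Lambda)=\sum_{k\in\mathbb Z}e^{-b_jk^2-\mathrm ik\vartheta_j}e^{\mathrm ik\Omega x}.\tag{14}$$
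The real function
$$F=\sum_j\varsigma_jw_jP_j(-\mathrm i\partial_x/\Omega)C_j$$
has Fourier coefficients $T_k$.

Let $\mathcal N(v)$ count the listed heights above $v$. In both cases $m\mathcal N(v)=2\Lambda D(q_\star(v)+O(\gamma)+o(1))$. Moreover,
$$\sum_{j<N}j^2d_j+(N-1)^2b_N\ge\frac{\Omega^2}2\int_0^1(\mathcal N(v)-2)_+^2\,dv.$$
Recall that $(4\pi D)^2J(s)=c_\star/\delta^2$. For sufficiently small $\gamma$, Lemma 8 and (3) therefore give
$$\|F\|_\infty\le e^{-(c_\star-\varepsilon/2)/\delta^2}.\tag{15}$$

**Step 3: Finitely many components.** Put $L=\delta^{-2}$ and $X=\delta^{-13/4}$. Multiply by $\phi_{L^2}$, using
$$\phi_{L^2}(x)\phi_v(x-\mu)=\phi_{L^2+v}(\mu)\,f_{\eta'}(x),\qquad\eta'=\frac{(\mu,v)}{1+v/L^2}.$$
Retain only the terms with $|\mu|\le X$. There are $O(X/\delta)\le\delta^{-5}$ of them, and each retained point moves by $O(X/L^2)=o(h)$. All variances now lie in $(s^2,1)$. Apart from the two copies of a doubled point, distinct points remain at Hellinger distance greater than $h$.

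Call a quantity *negligible* if it is $O(e^{-c\delta^{-5/2}})$. The sum of the factors $\phi_{L^2+v}(\mu)$ over $|\mu|\ge X/4$ is negligible.

**Step 4: Proof of (a).** Write $F=F_+-F_-$ according to the signs, and put
$$F_\pm^\tau=(1-\tau)C_0+\tau F_\pm .$$
By (14) and property 1 of Lemma 8, both functions are $1+o(1)$ uniformly. Their difference is $\tau F$. Hence the square roots of $\phi_{L^2}F_\pm^\tau$ differ in $L^2$ by at most $C\tau\|F\|_\infty$.

Truncate as in Step 3 and normalize, to obtain $\theta_\pm\in\mathcal M_K(\delta)$. Truncation has a negligible effect, and normalization costs a constant factor. Together with (15), this gives the Hellinger bound.

The mass outside row $0$ is $o(\tau)$ under $\theta_+$ and $(1+o(1))\tau$ under $\theta_-$. Row $0$ is at Hellinger distance at least $c$ from every other row. Thus $\mathrm W(\theta_+,\theta_-)\ge c\tau$.

**Step 5: Proof of (b).** The truncation of $\phi_{L^2}F$ has the form $g=\sum_kQ_kf_{\eta_k}$, where $Q_k$ is a real quadratic in $x-\mu_k$. Its coefficients are at most $\delta^{-C}$ times the corresponding factor $\phi_{L^2+v}(\mu)$. Add distant components until there are exactly $K$, and let $p$ be the mixture with equal weights.

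On $|x|\le X/2$, we have $p\ge c/K$, and $|g|$ is at most $\|F\|_\infty$ plus a negligible term. On the complement, Cauchy–Schwarz gives
$$g^2/p\le K\sum_kQ_k^2f_{\eta_k}.$$
The integral of this bound over $|x|>X/2$ is negligible: each term has either $|\mu_k|\ge X/4$ or $|x-\mu_k|\ge X/4$. Consequently
$$\int g^2/p\le e^{-(2c_\star-\varepsilon-o(1))/\delta^2}.$$

Replace $g$ by $g-p\int g$, which does not increase this integral. The span of $f_\eta,\partial_\mu f_\eta,\partial_vf_\eta$ consists of all polynomials of degree at most two times $f_\eta$. So the result is a derivative $\dot p$ with $\sum_k\dot\pi_k=0$.

The leading coefficient of $Q_k$ equals $\dot v_k/(2Kv_k^2)$. For the point of row $0$ nearest the origin, its modulus is at least $c\Lambda\Omega^{-2}L^{-1}$. Thus $|\dot\theta|\ge\delta^C$, and normalizing $\dot\theta$ proves (b). ∎

### A.4 Proof of Theorem 1 (Identifiability)

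Apply Proposition 9 with $\nu=2$ to $g=p_\theta-p_{\theta'}$. In the Kantorovich dual formula for $\mathrm W$, we may restrict to 1-Lipschitz functions $\varphi$ with $|\varphi|\le1$, since $\mathrm H\le1$. Each group contributes at most $M\|g\|_1$ to $\sum_jc_j\varphi(\eta_j)$. Hence
$$\mathrm W(\theta,\theta')\le2KM\|g\|_1 .$$
Since $\varepsilon$ is arbitrary and $\log K=o(\delta^{-2})$, this gives the lower bound on the ratio. Proposition 10(a) with $\tau=1$ gives the upper bound. The inequality $\|g\|_1\le2\sqrt2\,\mathrm H$ shows that both bounds hold for both distances. ∎

### A.5 Proof of Theorem 2 (Curvature)

The upper bound is Proposition 10(b).

For the lower bound, apply Proposition 9 with $\nu=2$ to the mixtures $\theta$ and $\theta+\tau\dot\theta$. For small $\tau$, every weight exceeds $M\|g\|_1$, so there are no singletons. Each component must then be paired with its own perturbation. Divide by $\tau$ and let $\tau\to0$:
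$$|\dot\pi_k|+c|\dot\eta_k|/K\le M\|\dot p\|_1\le M\Big(\int\dot p^2/p_\theta\Big)^{1/2}.$$
Squaring and summing over $k$ gives $\kappa(\theta)\ge cK^{-3}M^{-2}$. ∎

### A.6 Proof of Theorem 3 (Resolution Limit)

Assumption 1 holds. Since $\alpha_\star^2=2c_\star$,
$$e^{c_\star/\delta_n^2}=n^{\alpha_\star^2/(2\alpha^2)+o(1)}.$$

**Upper bound.** A nonzero linear combination of $l$ Gaussian densities with distinct variances has at most $2l-2$ zeros (Kalai et al., 2010). By perturbation, the same bound holds for sign changes when variances coincide. Thus the total variation distance between two mixtures of at most $K$ components is attained on a union of at most $2K$ intervals.

These unions form a class of VC dimension $4K$. The expected maximal deviation of the empirical measure over this class is at most $C\sqrt{K/n}$ (Devroye and Lugosi, 2001).

Choose $\hat\theta\in\mathcal M_K(\delta)$ to minimize, within $1/n$, the maximal deviation from the empirical measure over this class. The triangle inequality gives $\mathbb E\|p_{\hat\theta}-p_\theta\|_1\le C\sqrt{K/n}$. Theorem 1 now gives the upper bound in part 2.

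**Lower bound.** Use Proposition 10(a) with
$$\tau=\min\big\{1,\ \tfrac14n^{-1/2}e^{(c_\star-\varepsilon)/\delta_n^2}\big\}.$$
Since $\delta_n^{-5/2}\gg\log n$, we have $n\mathrm H^2(p_{\theta_+},p_{\theta_-})\le1/8$ for large $n$. The two sample laws are then at total variation distance at most $1/2$. Le Cam's two-point bound gives
$$\mathcal R_n\ge\mathrm W(\theta_+,\theta_-)/8\ge c\tau/8 .$$
If $\alpha<\alpha_\star$, a small fixed $\varepsilon$ makes $\tau=1$ eventually, which proves part 1. If $\alpha>\alpha_\star$, letting $\varepsilon\downarrow0$ completes part 2. ∎

### A.7 Proof of Theorem 4 (Separated Sieves)

**Lower bound.** Take $p=\frac12(f_{\eta_1}+f_{\eta_2})$, with unit variances and $\mathrm H(\eta_1,\eta_2)=h/2$. Let $\theta$ be any finite $\delta$-separated mixture with components in $\Theta_s$. Apply Proposition 9 with $\nu=1$ to $g=p-p_\theta$.

If both target components were paired, their partners would be distinct components of $\theta$ at distance less than $3h/4$. This is impossible, so one of them is a singleton. Therefore
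$$\tfrac12\le M\|g\|_1\le2\sqrt2\,M\,\mathrm H(p,p_\theta).$$
Since $\varepsilon$ is arbitrary, the lower bound follows.

**Upper bound.** We construct one separated family whose convex hull approximates every translate $\phi_1(\cdot-\mu_0)$.

Let $V=s^2/(1-s^2)$, and let $A=A(s)$ be large. Redefine
$$\Lambda=Ah,\quad\Omega=2\pi/\Lambda,\quad N=\lfloor V/\Lambda\rfloor,\quad v_j=2V-j\Lambda\quad(0\le j\le N).$$
The numbers $b_j=\Omega^2v_j/2$ have common gap $d=2\pi^2/\Lambda$, which tends to infinity.

For $j\ge1$, choose $\beta_j\in[\pi/6,2\pi/3]$ with $j\beta_j\equiv2\pi/3\pmod{2\pi}$. This is possible because the least positive solution is at most $2\pi/3$, and consecutive positive solutions have ratio at most four.

Put $\vartheta_j=-\Omega\mu_0v_j$. At height $v_0$ use one row of the form (14), with phase $\vartheta_0$ and weight one. At each height $v_j$ with $j\ge1$, use three rows, indexed by $l=0,1,2$. Give them phases $\vartheta_j+l\beta_j$ and weights $w_ja_l(y_j)$, where $y_j\in\mathbb C$, $|y_j|\le1$, and
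$$a_l(y)=\tfrac23\big(|y|+\operatorname{Re}(ye^{2\pi\mathrm il/3})\big),\qquad w_0=1,\qquad w_{j+1}=w_je^{-(j^2+1/2)d}.$$
These weights are nonnegative, and
$$\sum_la_l(y)=2|y|,\qquad\sum_la_l(y)e^{-2\pi\mathrm il/3}=y.$$
Let $F$ be the sum of all the weighted rows.

The numbers $t_{k,j}=w_je^{-b_jk^2}$ have ratios $t_{k,j+1}/t_{k,j}=e^{(k^2-j^2-1/2)d}$. For $1\le k\le N$, height $v_k$ contributes $t_{k,k}e^{-\mathrm ik\vartheta_k}y_k$ to the $k$th Fourier coefficient of $F$. All other heights together contribute $O(e^{-d/2})t_{k,k}$, continuously in $y$. Brouwer's theorem on the unit polydisc therefore makes these $N$ coefficients vanish simultaneously.

Let $\bar F\ge1$ be the mean of $F$. Summing the remaining coefficients gives
$$\|F-\bar F\|_\infty\le Ce^{-b_NN^2}\le e^{-c/\delta^2}.$$
Multiply $F$ by $\phi_1(\cdot-\mu_0)$ and normalize. The result is a countable Gaussian mixture within $Ce^{-c/\delta^2}$ of $\phi_1(\cdot-\mu_0)$ in $L^1$.

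This multiplication sends a component $(\mu,v)$ to $(\mu+\mu_0v,\,v)/(1+v)$. By the choice of $\vartheta_j$, the resulting components lie among
$$\frac{\big(l\beta_j/\Omega+k\Lambda,\ v_j\big)}{1+v_j},\qquad k\in\mathbb Z,$$
where the term $l\beta_j$ is absent for $j=0$. This family does not depend on $\mu_0$. It lies in $\Theta_s$, and its points are at Euclidean distance at least $c(s)Ah$ from one another. It is therefore $\delta$-separated when $A$ is large.

The $L^1$ distance to the convex hull of this family is a continuous convex function. So the bound for translates of $\phi_1$ extends to all their mixtures. The inequality $2\mathrm H^2\le\|\cdot\|_1$ completes the proof. ∎

## References

- M. J. Ablowitz, D. Bar Yaacov and A. S. Fokas (1983). On the inverse scattering transform for the Kadomtsev–Petviashvili equation. *Studies in Applied Mathematics* 69.
- B. Berndtsson and J. Ortega-Cerdà (1995). On interpolation and sampling in Hilbert spaces of analytic functions. *Journal für die reine und angewandte Mathematik* 464.
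- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- H. Donnelly and C. Fefferman (1990). Nodal sets for eigenfunctions of the Laplacian on surfaces. *Journal of the American Mathematical Society* 3.
- L. Fejes Tóth (1953). *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer.
- E. Fokoué (2026). Transcendental regularization of finite mixtures: Theoretical guarantees and practical limitations. arXiv:2602.03889.
- J. Fúquene, M. Steel and D. Rossell (2019). On choosing mixture components via non-local priors. *Journal of the Royal Statistical Society B* 81.
- P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.
- A. T. Kalai, A. Moitra and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- M. Lees and M. H. Protter (1961). Unique continuation for parabolic differential equations and inequalities. *Duke Mathematical Journal* 28.
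- Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- V. Maz'ya and G. Schmidt (2007). *Approximate Approximations*. American Mathematical Society.
- A. Moitra (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*.
- A. Moitra and G. Valiant (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*; arXiv:1004.4223.
- H. Nguyen, D. Le, A. Rinaldo and N. Ho (2026a). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
- H. Nguyen, D. Le, A. Rinaldo and N. Ho (2026b). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
- F. Petralia, V. Rao and D. B. Dunson (2012). Repulsive mixtures. arXiv:1204.5243.
- M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer (2022). A Fourier approach to mixture learning. arXiv:2210.02415.
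- O. Regev and A. Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. *FOCS*.
- H. Teicher (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
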